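# Offline Reinforcement Learning against Randomized Policies: The Price of a Large Action Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Under single-policy concentrability, the sample complexity of pessimistic Q-learning depends only logarithmically on the number $A$ of actions. That guarantee assumes that the covered optimal policy is deterministic. We ask what happens when it is randomized. For tabular finite-horizon Markov decision processes in which $A$ is at least polylogarithmic in the other parameters, we determine the minimax regret up to universal constants.

The answer depends on whether the behavior policy's action probabilities were logged. Without them, accuracy $\varepsilon$ costs an order of $SAC\big(H^2/\varepsilon+H^3/(\varepsilon^2\log A)\big)$ episodes, where $S$ is the number of states, $H$ the horizon and $C$ the concentrability coefficient. With them, the cost at fixed $S,H,C,\varepsilon$ grows as $A^{1-\Theta(\varepsilon/(H^2\log C))}$. One can therefore compete with a policy almost none of whose actions appear in the data. Both rates are attained by a form of pessimism that certifies a mixture of actions without certifying any one of them.

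## 1 Introduction

Offline reinforcement learning (RL) asks for a good policy when the only information about the environment is a fixed log of past episodes. Such a log rarely covers everything, so the usual goal is to compete with a policy that it does cover. The standard tool is pessimism: each action is scored by a lower confidence bound (LCB), and the best score wins.

Shi, Li, Wei, Chen and Chi (2022) showed that this works without estimating a model. If an optimal policy has concentrability coefficient $C$, their variance-reduced pessimistic Q-learning needs $\widetilde O(H^3SC/\varepsilon^2)$ episodes for $\varepsilon\le 1/H$. They point out that the absence of $A$ from such bounds matters most when the action space is very large.

They also take the optimal policy to be deterministic. One always exists, but it need not be covered. Covering a deterministic policy forces the behavior policy to put mass at least $1/C$, on average, on a single action. In a large action space, the behavior policy may instead spread its mass over many equally good actions, such as different wordings of a correct answer. If it is uniform and half of the actions are optimal, a randomized optimal policy has $C=2$, while every deterministic policy has $C=A$. This raises the question:

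> *How many samples does offline RL need when the covered policy is randomized?*

### 1.1 Main contributions

Let $K$ be the number of episodes. Our rates depend on the *load* $m=K/(SAC)$ through the function
$$
\Phi(x)=\min\Big\{H,\ \frac{H^2}{x}+\sqrt{\frac{H^3}{x\log A}}\Big\}.
$$

- **Without propensities, the minimax regret is of order $\Phi(m)$.** The logarithm of $A$ appears in the denominator, whereas action-by-action confidence bounds put it in the numerator. For $H\le m\le H\log A$, the regret decays at the fast rate $1/K$, with no gap assumption.

- **With propensities, it is of order $\Phi(m_+)$**, where $m_+$ is defined in (4). For bounded $C$, the load $m$ is the order of the *average* number of visits to an action under uniform logging, and $m_+$ is the order of the *largest* number. As a result, the sample complexity at fixed accuracy is polynomially smaller than $A$.

- **For a single decision, we find the exact limiting regret.** It is a step function of $\log K/\log A$, with jumps at $1/2,2/3,3/4,\dots$

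| Covered policy | Result | Episodes for accuracy $\varepsilon$ |
|---|---|---|
| deterministic | Shi et al. (2022); Li et al. (2024) | $\widetilde O(H^3SC/\varepsilon^2)$ |
| randomized | leading term implied by Yin and Wang (2021) | $H^3SAC\log(SAH)/\varepsilon^2$ |
| randomized, no propensities | **this work**, upper and lower bound | $SAC\big(\frac{H^2}{\varepsilon}+\frac{H^3}{\varepsilon^2\log A}\big)$ |
| randomized, logged propensities | **this work**, upper and lower bound | $SAC\log A\cdot e^{-\Theta(\sqrt\tau+\tau/\log C)}$ |

*Table 1. Here $\varepsilon/H$ is below a small constant and $\tau=\varepsilon\log A/H^2$. The last row applies when $\tau$ exceeds a large constant. For smaller $\tau$, propensities change the third row by at most a constant factor.*

### 1.2 Related works

**Offline RL.** The tabular minimax theory of single-policy concentrability was developed for deterministic target policies (Rashidinejad et al., 2021; Xie et al., 2021; Shi et al., 2022; Li et al., 2024). Chen et al. (2026) give a recent account. Some upper bounds allow randomized policies (Yin and Wang, 2021; Uehara and Sun, 2022), but their worst case is at least linear in $A$. To our knowledge, no sublinear guarantee was known.

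**Estimation on large alphabets.** Logarithmic gains in effective sample size are familiar from property estimation (Valiant and Valiant, 2011). Exponents $1-1/k$ arise from $k$-fold collisions in Rényi entropy estimation (Acharya et al., 2017). The closest statistical precedent is the estimation of the distribution of biases of $A$ coins from $n$ tosses each, where the rates $1/n$ and $1/\sqrt{n\log A}$ appear (Tian et al., 2017; Vinayak et al., 2019). Kong et al. (2020) estimate the optimal value of a linear contextual bandit from sublinear data. These works estimate a number or a distribution. Here the learner must output a policy for a sequential problem.

**Knowledge of the behavior policy.** Propensities are known to help in high-dimensional estimation (Robins and Ritov, 1997) and in off-policy evaluation for bandits (Ma et al., 2022). We quantify their value for tabular policy optimization.

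**Borrowed tools.** We use betting products (Waudby-Smith and Ramdas, 2024) and their averages (Vovk and Wang, 2021). Controlling the average error of a selected set is in the spirit of Benjamini and Hochberg (1995). The data split is a Poissonized form of the two-fold subsampling of Li et al. (2024), and the horizon dependence comes from a total variance argument as in Azar et al. (2017). Appendix D uses a cloning device from distribution testing (Goldreich, 2016).

### 1.3 Notation and paper organization

Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. We write $\Lambda=SAHK$ and $\iota=\log\Lambda$.

Section 2 states the problem, Section 3 gives the algorithms and theorems, and Section 4 proves the upper bounds. The appendices contain the remaining proofs.

## 2 Background and problem formulation

### 2.1 Tabular finite-horizon MDPs

The Markov decision process (MDP) has $S\ge2$ states, $A\ge2$ actions, horizon $H\ge2$, transition vectors $P_{h,s,a}$, deterministic rewards $r_h(s,a)\in[0,1]$ and initial distribution $\rho$. Policies are Markov and may be randomized. A policy $\pi$ has value functions $V_h^\pi$ and occupancy distributions $d_h^\pi$.

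### 2.2 Offline RL with a randomized comparator

The learner receives $K$ independent episodes from a behavior policy $\mu$. We say that *propensities are logged* if each transition comes with the number $\mu_h(a_h\mid s_h)$. For $C\ge1$, define
$$
\Pi(C)=\{\pi:\ d_h^\pi(s,a)\le C\,d_h^\mu(s,a)\ \text{for all }h,s,a\},\qquad
\mathrm{Reg}_C(\widehat\pi)=\sup_{\pi\in\Pi(C)}V_1^\pi(\rho)-V_1^{\widehat\pi}(\rho).
$$
If $\Pi(C)$ contains an optimal policy, this is the usual suboptimality. That condition is the assumption of Shi et al. (2022) with determinism removed. Our upper bounds do not need it, and our lower bounds hold even under it.

## 3 Pooled pessimism: algorithms and theory

### 3.1 Pool-LCB: certifying a mixture of actions

Suppose that action $a$ has samples $Y_{a,1},Y_{a,2},\ldots\in[0,1]$ with mean $q_a$ and variance $\sigma_a^2$. Betting a fraction $b$ of one's wealth that each sample exceeds $v$ yields the wealth
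$$
W_a^n(v,b)=\prod_{i=1}^n\big(1+b(Y_{a,i}-v)\big). \tag{1}
$$
The idea of the algorithm is as follows. The mean of (1) is roughly $e^{nb(q_a-v)}$, so weighting actions by wealth imitates a softmax with resolution $1/(nb)$. Its relative second moment is roughly $e^{nb^2\sigma_a^2}$, and an average over many actions remains stable when this is a small power of $A$. The attainable resolution is then $1/n+\sigma_a/\sqrt{n\log A}$.

Let $t=A^{1/8}$. Throughout, $v$ ranges over $\{0,1/\Lambda,\dots,1\}$ and $b$ over the powers of $1/2$ in $[1/\Lambda,1/2]$. We may assume that $K$ is even.

**Algorithm 1 (Pool-LCB).**

*Subsampling.* Let $N'_h(s)$ count the visits to $(h,s)$ in the first $K/2$ episodes. Set $\nu_h(s)=N'_h(s)/20$ if $N'_h(s)\ge200\iota$, and $\nu_h(s)=0$ otherwise. Draw independent $M_h(s)\sim\mathrm{Poi}(\nu_h(s))$, and keep the first $M_h(s)$ transitions from $(h,s)$ in the other episodes. If there are too few, output any policy.

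*Backward pass.* Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$ and each $s$, do the following.

1. Let $N_a$ be the number of kept transitions with action $a$. Convert each into a sample $Y_{a,i}=(r_h(s,a)+\widehat V_{h+1}(s'))/H$.
2. For $j\ge0$, form the class $\mathcal A_j=\{a:2^j\le N_a<2^{j+1}\}$. Set $n_j=2^j$ and $\mathcal R_j=\mathcal A_j$.
3. Collect the following proposals, each consisting of a value and an action distribution.
   - *Default:* value $0$, with any action.
   - *Individual:* value $v$, with action $a$, whenever $W_a^{N_a}(v,b)\ge\Lambda^{10}$.
   - *Pooled:* value $v-1/(n_jb)$, with the distribution on $\mathcal R_j$ proportional to $w_a=\min\{W_a^{n_j}(v,b),t\}$, whenever
$$
\sum_{a\in\mathcal R_j}w_a\ \ge\ |\mathcal R_j|+100\iota^2t. \tag{2}
$$
4. Take a proposal of largest value $\widehat v$. Let $\widehat\pi_h(\cdot\mid s)$ be its distribution, and set $\widehat V_h(s)=\min\{H\widehat v,H-h+1\}$.

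The algorithm does not use $C$ and forms no transition model. Each test is monotone in $v$, so the best proposals can be found by bisection in time nearly linear in the data.

### 3.2 Theoretical guarantees for Pool-LCB

The sharp bounds require that, for a sufficiently large universal constant $c_0$,
$$
A\ge\iota^{c_0}. \tag{3}
$$

**Theorem 1.** *For every $C\ge1$, with $m=K/(SAC)$, Algorithm 1 satisfies $\mathbb E\,\mathrm{Reg}_C(\widehat\pi)\lesssim\sqrt{H^3\iota/m}$. Under (3),*
$$
\mathbb E\,\mathrm{Reg}_C(\widehat\pi)\lesssim\Phi(m).
$$

**Comparison with ordinary pessimism.** The first bound is the rate given by individual confidence bounds. For $m\ge H\log A$, the second saves a factor $\iota\log A$ in sample size. It also becomes informative at $m\asymp H$, rather than at $m\asymp H\iota$.

### 3.3 Pool-LCB-Prop for logged propensities

Even when most actions are never seen, a few are seen several times by chance. These are a biased sample, because they favor actions that $\mu$ plays more often. Propensities let us remove the bias.

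**Algorithm 2 (Pool-LCB-Prop).** Set $p=A^{-1/4}$ and replace step 2 of Algorithm 1 by the following.

- Put $u_a=\nu_h(s)\mu_h(a\mid s)$ and $\mathcal A_j=\{a:2^j\le u_a<2^{j+1}\}$ for $j\in\mathbb Z$.
- Let $n_j$ be the largest integer with $\mathbb P(\mathrm{Poi}(2^j)\ge n_j)\ge p$. Classes with $n_j=0$ make no pooled proposal.
- Include each $a\in\mathcal A_j$ with $N_a\ge n_j$ in $\mathcal R_j$ independently, with probability $p/\mathbb P(\mathrm{Poi}(u_a)\ge n_j)$.

Every action of a class is thus retained with the same probability $p$, and each retained action has at least $n_j$ samples. Only the propensities of observed actions are used.

### 3.4 Theoretical guarantees for Pool-LCB-Prop

Define
$$
\kappa(u)=\frac{\log A}{\log(e+\log A/u)},\qquad \ell=\log\Big(e+\frac{\log A}{m}\Big),\qquad L=\min\{\ell,\log(eC)\},\qquad m_+=m+\frac{\kappa(m)}{L}. \tag{4}
$$
Here $\log A/u$ means $(\log A)/u$. Both $\kappa(u)$ and $u/\kappa(u)$ increase with $u$, and $m\le m_+\le m+\log A$.

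**Theorem 2.** *Under (3), for every $C\ge1$, Algorithm 2 satisfies $\mathbb E\,\mathrm{Reg}_C(\widehat\pi)\lesssim\Phi(m_+)$.*

### 3.5 Matching lower bounds

**Theorem 3.** *Let $C\ge16$, and let $A$ exceed a universal constant. For every $K$ and every learner, there is an instance in which $\Pi(C)$ contains an optimal policy and*

1. *$\mathbb E\,\mathrm{Reg}_C(\widehat\pi)\gtrsim\Phi(m)$, if the learner sees only the episodes;*
2. *$\mathbb E\,\mathrm{Reg}_C(\widehat\pi)\gtrsim\Phi(m_+)$, if the learner also knows all of $\mu$.*

Table 1 follows by inverting $\Phi$. For its last row, the requirement $m_+\gtrsim H^2/\varepsilon$ becomes $\ell L\lesssim\tau$, that is, $\ell\lesssim\sqrt\tau+\tau/\log C$. In particular, fix $S,H,C,\varepsilon$ and let $A\to\infty$. The number of episodes needed is $\Theta(A)$ without propensities and $A^{1-\Theta(\varepsilon/(H^2\log C))}$ with them.

For a single decision, the constants can be identified.

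**Theorem 4.** *Consider a bandit with $A$ actions, Bernoulli rewards and logged propensities. Fix $C>1$, an integer $k\ge1$, and $\alpha\in(1-\frac1k,\,1-\frac1{k+1})$. With $K=\lceil A^\alpha\rceil$ samples, the minimax value of $\mathbb E\,\mathrm{Reg}_C$ converges, as $A\to\infty$, to*
$$
\varepsilon_k=\max_{0\le\Delta\le1}\ \frac{\Delta\,(C-1)(1-\Delta)^k}{1+(C-1)(1-\Delta)^k}.
$$

For $C=2$, the limit is about $0.172$ for $\alpha<1/2$, then $0.106$ up to $\alpha=2/3$, and then $0.077$ up to $\alpha=3/4$.

## 4 Analysis

### 4.1 Analysis of Pool-LCB

Steps 1–3 apply to both algorithms.

**Step 1: decoupling the time steps.** Each half of the data visits $(h,s)$ a binomial number of times, with mean $D=Kd_h^\mu(s)/2$. By Lemma 2 in Appendix A, outside an event of probability $4SH\Lambda^{-10}$, the following hold for all $(h,s)$:

- both counts are at least $D/2-10\iota$;
- $N'_h(s)\le2D+10\iota$;
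- $M_h(s)\le2\nu_h(s)+10\iota$.

If $\nu_h(s)>0$, the second half then has at least $0.18N'_h(s)$ visits, while $M_h(s)\le0.15N'_h(s)$. So subsampling succeeds. Moreover, $Kd_h^\mu(s)\le84\nu_h(s)$ if $\nu_h(s)>0$, and $Kd_h^\mu(s)\le840\iota$ otherwise. Write $u_a=\nu_h(s)\mu_h(a\mid s)$. Every $\pi\in\Pi(C)$ satisfies
$$
d_h^\pi(s,a)\le\frac{84\,u_a}{mSA}\ \text{ if }\nu_h(s)>0,\qquad d_h^\pi(s)\le\frac{840\,\iota}{mSA}\ \text{ if }\nu_h(s)=0. \tag{5}
$$

Generate the second half as follows. Attach to each $(h,s)$ an independent infinite i.i.d. list of pairs $(a,s')$, and read the next entry at each visit. We analyze the ideal algorithm that always receives the first $M_h(s)$ entries. It agrees with the real one whenever subsampling succeeds.

Given the first half, the ideal samples at different $(h,s)$ are independent, and the $N_a$ are independent $\mathrm{Poi}(u_a)$ variables. Since $\widehat V_{h+1}$ uses only later steps, we may condition on it. The samples of action $a$ are then the first $N_a$ terms of an i.i.d. sequence $(Y_{a,i})_{i\ge1}$. These sequences are independent of one another and of the counts. Their means and variances are
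$$
q_a=\frac{r_h(s,a)+P_{h,s,a}\widehat V_{h+1}}{H},\qquad\sigma_a^2=\frac{\mathrm{Var}_{P_{h,s,a}}(\widehat V_{h+1})}{H^2}.
$$

**Step 2: the guarantee at one state.** Fix $\theta\in(0,1/4]$, a parameter used only in the analysis. Define
$$
y_a=(q_a-\widehat v)\,\mathbf 1\{q_a-\widehat v\ge\theta\sigma_a^2\}\in[0,1].
$$
Let $n(a)=n_j$ for $a\in\mathcal A_j$, and $n(a)=0$ if $a$ has no class. Put $B_j=|\mathcal A_j|+\sqrt A$. Sums over $j$ run over the nonempty classes with $n_j\ge1$. There are at most $2\iota$ of these, so $\sum_jB_j\le2A$ under (3).

The next lemma, proved in Appendix B, says that $\widehat v$ is a valid certificate and that few actions exceed it by much.

**Lemma 1.** *At each $(h,s)$, with probability at least $1-\Lambda^{-7}$:*

*(a) $\sum_a\widehat\pi_h(a\mid s)q_a\ge\widehat v$.*

*(b) $n(a)y_a\lesssim\iota/\theta$ for all $a$.*

*(c) Under (3), for every class $j$ and every $x\ge1$,*
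$$
\#\{a\in\mathcal A_j:\ x\le n_jy_a<2x\}\le6B_j\exp\Big(-\tfrac1{256}\min\big\{x,\sqrt{x\theta\log A},\log A\big\}\Big).
$$

We work on the event that Step 1 and Lemma 1 hold everywhere. Its complement has probability at most $\Lambda^{-5}$. It contributes at most $H\Lambda^{-5}$ to the expected regret, which is absorbed by every claimed bound.

Let $g=1+1/(\theta\log A)$. Then $\min\{x,\sqrt{x\theta\log A}\}\ge\sqrt{x/g}$ for $x\ge1$, and $\iota/\theta\le g\iota^2$. Sum (c) over $x=2^i$, up to the limit in (b). Under (3), this gives
$$
\sum_a\big((n(a)+1)y_a\big)^2\lesssim A+\sum_jB_j\Big(\sum_{i\ge0}4^ie^{-\sqrt{2^i/g}/256}+g^2\iota^4A^{-1/256}\Big)\lesssim g^2A. \tag{6}
$$

**Step 3: decomposing the regret.** By (a), the clipping in step 4 is inactive, and backward induction gives $\widehat V_h\le V_h^{\widehat\pi}$.

Fix $\pi\in\Pi(C)$. Along a fresh trajectory of $\pi$, let $\delta_h,\sigma_h^2,y_h$ be the values of $q_a-\widehat v,\sigma_a^2,y_a$ at step $h$. Set
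$$
\Gamma=\sum_h\mathbb E_\pi y_h,\qquad D_\pm=\sum_h\mathbb E_\pi\max\{\pm\delta_h,0\}.
$$
Telescoping gives $V_1^\pi(\rho)-\widehat V_1(\rho)=H(D_+-D_-)$. In particular, $D_-\le D_++1$.

Let $U_h=\widehat V_h/H\in[0,1]$. Since $U_{H+1}=0$ and $U_h(s_h)-P_{h,s_h,a_h}U_{h+1}=r_h/H-\delta_h$,
$$
\sum_h\mathbb E_\pi\sigma_h^2\le\sum_h\mathbb E_\pi\big[U_h(s_h)^2-(P_{h,s_h,a_h}U_{h+1})^2\big]\le2+2D_-\le4+2D_+ .
$$
Also $\max\{\delta_h,0\}\le y_h+\theta\sigma_h^2$, so $D_+\le\Gamma+\theta(4+2D_+)$. As $\theta\le1/4$, we conclude that
$$
V_1^\pi(\rho)-V_1^{\widehat\pi}(\rho)\le HD_+\le H(2\Gamma+8\theta). \tag{7}
$$

**Step 4: controlling $\Gamma$.** By (5), uniformly over $\Pi(C)$,
$$
\Gamma\lesssim\frac{H\iota}{mA}+\frac1{mSA}\sum_{h,s}\sum_au_ay_a. \tag{8}
$$
In Algorithm 1, $n(a)+1\ge(N_a+1)/2$. Therefore
$$
\mathbb E\Big(\frac{u_a}{n(a)+1}\Big)^2\le8\,\mathbb E\frac{u_a^2}{(N_a+1)(N_a+2)}\le8. \tag{9}
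$$
By Cauchy–Schwarz, (6) and (9), the right side of (8), restricted to the good event, has expectation $O(Hg/m)$. Hence (7) yields
$$
\mathbb E\,\mathrm{Reg}_C(\widehat\pi)\lesssim H\theta+\frac{H^2}{m}+\frac{H^2}{m\theta\log A}.
$$
Take $\theta=\sqrt{H/(m\log A)}$. If this exceeds $1/4$, the trivial bound $H$ suffices. This proves the bound $\Phi(m)$.

Without (3), use (b) in place of (6). This gives $H\theta+H^2\iota/(m\theta)$, and the choice $\theta=\sqrt{H\iota/m}$ proves the first bound in the same way. ∎

### 4.2 Analysis of Pool-LCB-Prop

By Lemma 3 in Appendix A, every action with $u_a>0$ satisfies
$$
n(a)+1\gtrsim u_a+\kappa(u_a). \tag{10}
$$
So (9) holds up to a constant, and the expected regret is $O(\Phi(m))$. This settles the case $m>\log A$, where $m_+\le2m$.

Now let $m\le\log A$. Then $m\ell^2\lesssim\log A$, so $m_+\asymp\kappa(m)/L$. Put
$$
\theta=\frac{HL}{\kappa(m)}=\frac{H\ell L}{\log A}.
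$$
We may assume $\theta\le2^{-10}$, since otherwise $\Phi(m_+)\gtrsim H$. Then
$$
1\le L\le\ell\le2^{-10}\log A,\qquad\theta\log A\ge L^2,\qquad g\le2,\qquad\frac1m\le\frac{e^\ell}{\log A}. \tag{11}
$$
By (7), it suffices to prove $\Gamma\lesssim\theta$. States with $\nu_h(s)=0$ contribute $O(H\iota/(mA))$, which is $O(H/\log A)$ by (3) and (11). We split the remaining triples $(h,s,a)$ into three groups. Let $c_1=2^{20}$.

**Step 1: rare actions, $u_a\le m$.** By (10) and the monotonicity of $u/\kappa(u)$, we have $u_a\lesssim(n(a)+1)\,m/\kappa(m)$. By (6), $\sum_a(n(a)+1)y_a\lesssim A$ at each state. So by (5), this group contributes $O(H/\kappa(m))$.

**Step 2: actions with $u_a>m$ and $n(a)y_a<c_1L$.** Here (10) gives $y_a\lesssim L/\kappa(m)$. The occupancies sum to at most $H$, so this group contributes $O(\theta)$.

**Step 3: actions with $u_a>m$ and $n(a)y_a\ge c_1L$.** At $x=2^ic_1L$, (11) gives $\min\{x,\sqrt{x\theta\log A}\}\ge2^{10+i/2}L$. Parts (b) and (c) of Lemma 1, with (3) and (11), now yield
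$$
\sum_{a\in\mathcal A_j}n_jy_a\mathbf 1\{n_jy_a\ge c_1L\}\lesssim B_j\Big(\sum_{i\ge0}2^iLe^{-4L\,2^{i/2}}+\iota^2A^{-1/256}\Big)\lesssim B_je^{-2L}.
$$
By (10), the classes involved satisfy $2^j/n_j\lesssim\min\{1,2^j/\kappa(m)\}$. So this group contributes at most a constant times
$$
\frac{e^{-2L}}{mSA}\sum_{h,s}\sum_j\min\Big\{1,\frac{2^j}{\kappa(m)}\Big\}\big(|\mathcal A_j|+\sqrt A\big). \tag{12}
$$
If $L=\ell$, then (12) is at most $2He^{-2\ell}/m\le2H/\log A$.

If $L=\log(eC)$, use $mSA=K/C$ and $\sum_{s,j}2^j|\mathcal A_j|\le\sum_s\nu_h(s)\le K$. Then (12) is at most
$$
\frac{H}{\kappa(m)}+\frac{2H\iota}{m\sqrt A}\lesssim\frac{H}{\kappa(m)}.
$$
Every contribution is $O(\theta)$, which proves Theorem 2. ∎

## 5 Discussions

Guarantees that are nearly free of $A$ rely on the covered policy being deterministic. For randomized policies, the action space costs a factor of $A$ at fixed accuracy, unless propensities are logged, in which case it costs a smaller power of $A$.

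The results have limits. The constants, including $c_0$, are large and have not been optimized. When (3) fails, our bounds match only up to logarithmic factors for learners without propensities. Propensities improve the rate only when $\log A$ is large compared with $H^2/\varepsilon$, so their benefit concerns combinatorially large action spaces.

Three questions remain open: the rates for $C$ close to $1$, the exact thresholds of Theorem 4 for longer horizons, and whether pooling can be done in a single pass, as pessimistic Q-learning is.

## Appendix A. Technical lemmas

**Lemma 2.** *Let $X$ be a sum of independent variables in $[0,t]$, or a Poisson variable with $t=1$. For $z>0$, each of the events $X\ge2\mathbb EX+tz$ and $X\le\mathbb EX/2-tz$ has probability at most $e^{-z}$.*

*Proof.* Apply Markov's inequality, using $\mathbb Ee^{X/t}\le e^{(e-1)\mathbb EX/t}$ and $\mathbb Ee^{-X/t}\le e^{-(1-1/e)\mathbb EX/t}$. ∎

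**Lemma 3.** *Let $A\ge16$ and $u>0$.*

*(i) The largest integer $n$ with $\mathbb P(\mathrm{Poi}(u)\ge n)\ge A^{-1/4}$ satisfies $n+1\gtrsim u+\kappa(u)$ and $n\le2u+\frac14\log A$.*

*(ii) A binomial variable of mean at most $u$ reaches $8(u+\kappa(u))$ with probability at most $A^{-4}$.*

*Proof.* (i) The upper bound follows from Lemma 2. For $u\ge8$, Chebyshev's inequality gives $n\ge u/2$, so $n+1\gtrsim u$ for all $u$. If $u\ge\frac18\log A$, then $\kappa(u)\le8u$ and we are done.

Otherwise let $k=\lfloor\kappa(u)/8\rfloor\le\log A$. If $k\ge1$, then $k\log(k/u)\le\frac18\log A$, and so
$$
\mathbb P(\mathrm{Poi}(u)=k)\ge e^{-u}(u/k)^k\ge A^{-1/4}.
$$
Hence $n\ge k$, which also holds when $k=0$.

(ii) Put $w=(\log A)/u$ and $k=8(u+\kappa(u))$. Since $\log(e+w)\le\sqrt{e+w}$,
$$
\frac ku\ge\frac{8(1+w)}{\sqrt{e+w}}\ge e\sqrt{e+w}.
$$
Chernoff's bound $(eu/k)^k$ is therefore at most $(e+w)^{-4\kappa(u)}=A^{-4}$. ∎

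## Appendix B. Proof of Lemma 1

For Algorithm 1, condition on the counts, which total at most $K$ on the event of Step 1, and set $p=1$. For both algorithms, the classes are then fixed and $n_j\le\Lambda$. Each action of $\mathcal A_j$ belongs to $\mathcal R_j$ with probability $p$, independently of the other actions and of the sequences $(Y_{a,i})$. We define $w_a$ from these sequences for all $a\in\mathcal A_j$.

**Step 1: concentration.** Write $x_a=n_jb\max\{v-q_a,0\}$. We require the following for all $a,j,v,b$.

- (E1) If $q_a<v$, then $W_a^{N_a}<\Lambda^{10}$ and $W_a^{n_j}\le\Lambda^{10}e^{-x_a}$.
- (E2) $1/W_a^{N_a}\le\Lambda^{10}\,\mathbb E[1/W_a^{N_a}\mid N_a]$.
- (E3) $\sum_{a\in\mathcal R_j}\min\{w_ax_a,10\iota t\}\le|\mathcal R_j|+100\iota^2t$.
- (E4) $\sum_{a\in\mathcal R_j}w_a\ge\frac p2\sum_{a\in\mathcal A_j}\mathbb Ew_a-10\iota t$, and $|\mathcal R_j|\le2p|\mathcal A_j|+10\iota$.
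- (E5) For Algorithm 2, $N_a\ge u_a/2-10\iota$.

For $q_a<v$, we have $\mathbb EW_a^{n_j}=(1+b(q_a-v))^{n_j}\le e^{-x_a}$. Thus (E1) and (E2) come from Markov's inequality. The others come from Lemma 2. For (E3), we condition on $\mathcal R_j$ and use $\mathbb Ew_ax_a\le x_ae^{-x_a}\le1/e$.

There are at most $\Lambda^3$ inequalities, and each fails with probability at most $\Lambda^{-10}$. Assume that they all hold.

**Step 2: proof of (a).** The default proposal is valid, and individual proposals are valid by (E1).

Next, $w_ax_a\le10\iota t$ for every $a$. This follows from the cap if $x_a\le10\iota$, and from (E1) otherwise. So (E3) bounds $\sum_{a\in\mathcal R_j}w_ax_a$ by the right side of (2). Whenever (2) holds, the $w$-weighted average of $x_a$ is therefore at most $1$. The weighted average of $q_a$ is then at least $v-1/(n_jb)$, so pooled proposals are valid too.

**Step 3: proof of (b).** Let $y=y_a>0$. If $y<2/\Lambda$ or $\theta<32/\Lambda$, the claim follows from $n(a)\le\Lambda$. Otherwise choose grid points $v\in(\widehat v,\widehat v+y/2]$ and $b\in(\theta/32,\theta/16]$.

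The variable $X=Y_{a,1}-v$ has $\mathbb EX\ge y/2$ and $\mathbb EX^2\le2y/\theta$. Since $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$,
$$
\mathbb E\frac1{1+bX}\le1-\frac{by}2+\frac{4b^2y}\theta\le e^{-by/4}.
$$
By (E2), $W_a^{N_a}\ge\Lambda^{-10}e^{N_aby/4}$. Because $v>\widehat v$, the individual test failed. Hence $N_ay\le2560\iota/\theta$.

Finally, $n(a)\le N_a$ for Algorithm 1. For Algorithm 2, Lemma 3(i) and (E5) give $n(a)\le4N_a+41\iota$. This proves (b).

**Step 4: proof of (c).** Let $G$ be the set being counted, and put
$$
\zeta=\tfrac1{32}\min\{x,\sqrt{x\theta\log A},\log A\},\qquad d=x/n_j .
$$
We may assume that $G$ is nonempty and $\zeta\ge8$, as the claim is otherwise immediate. Then $256\le x\le n_j\le\Lambda$. So there are grid points $b,v$ with
$$
z:=bx\in(\zeta/2,\zeta],\qquad v\in(\widehat v+d/4,\ \widehat v+d/2].
$$
Since $1/(n_jb)=d/z<d/4$, a pooled proposal at $(v,b)$ would have value above $\widehat v$. Hence (2) fails. Together with (E4) and (3), this gives
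$$
\sum_{a\in\mathcal A_j}\mathbb Ew_a\le4|\mathcal A_j|+240\iota^2t/p\le4B_j. \tag{13}
$$
Here and below, expectations treat $(v,b)$ as fixed.

For $a\in G$, we have $q_a-v\in[d/2,2d]$ and $\sigma_a^2\le2d/\theta$. So $W=W_a^{n_j}(v,b)$ satisfies $e^{z/4}\le\mathbb EW\le e^{2z}$, and
$$
\frac{\mathbb EW^2}{\mathbb EW}\le e^{n_jb^2\sigma_a^2}\,\mathbb EW\le\exp\Big(\frac{2z^2}{x\theta}+2z\Big)\le A^{1/8}=t .
$$
Using $\min\{W,t\}\ge W-W^2/(4t)$, we obtain $\mathbb Ew_a\ge\frac34\mathbb EW\ge\frac34e^{\zeta/8}$. Now (13) gives $|G|\le6B_je^{-\zeta/8}$, which is (c). ∎

## Appendix C. Proof of Theorem 3

### C.1 A family of instances

There are $S-1$ live states, on which $\rho$ is uniform, and one absorbing state with zero reward. Let $H_0=\lfloor H/2\rfloor$.

At a step $h\le H_0$, rewards are zero and each action at a live state is *good* or *bad*. A good action *fails*, meaning that it moves to the absorbing state, with probability $f_0$. A bad action fails with probability $f_1=f_0+\Delta\le1/H$. Otherwise the state is unchanged. After step $H_0$, live states are never left and pay $1$ per step. Every policy stays live with probability at least $1/2$.

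Action $A$ is always bad. The other $A'=A-1$ actions are *test* actions. Given $\beta\in[2,C/4]$, we require at least $A'/(2\beta)$ good actions at each live $(h,s)$ with $h\le H_0$. There, $\mu$ gives each test action probability $\omega=4\beta/(CA')$, and gives the rest to action $A$. Elsewhere $\mu$ is uniform.

The policy that is uniform on good actions, and equals $\mu$ elsewhere, is optimal. At live states its occupancy ratio is at most $2\cdot(2\beta/A')/\omega=C$. At the absorbing state the ratio is at most $1$. So this policy lies in $\Pi(C)$. The number of visits to any one test action is binomial, with mean at most $K\omega/(S-1)\le16\beta m$.

Live states have optimal value at least $H/4$ at steps $h\le H_0+1$. The performance difference identity therefore gives
$$
\mathrm{Reg}_C(\widehat\pi)\ge\frac{H\Delta}{8(S-1)}\sum_{h\le H_0}\sum_{s\text{ live}}\widehat\pi_h(\text{bad}\mid s). \tag{14}
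$$
We draw the labels independently across $(h,s)$. Under any such prior,
$$
\mathbb E\,\widehat\pi_h(\text{bad}\mid s)\ge\mathbb E\min_a\mathbb P(a\text{ is bad at }(h,s)\mid\text{data}).
$$
If the right side is bounded below by a constant for each $(h,s)$, then (14) gives an instance with expected regret $\gtrsim H^2\Delta$.

In C.2 and C.3, $\mu$ is known and $\beta\le\sqrt A$. Each test action is good independently with probability $1/\beta$, conditioned on there being enough good actions. When studying one $(h,s)$, we drop the conditioning at that pair. By Chernoff's bound, this changes $\mathbb E\,\widehat\pi_h(\text{bad}\mid s)$ by at most $e^{-A'/(8\beta)}\le1/100$. The posterior at $(h,s)$ then factorizes over actions.

### C.2 The bound $\min\{H,H^2/m_+\}$

Set $f_0=0$, $u=16\beta m$, $k=8(u+\kappa(u))$ and
$$
\Delta=\min\Big\{\frac1H,\frac{\log\beta}{2k}\Big\}.
$$
By Lemma 3(ii), with probability at least $1/2$, no test action at $(h,s)$ has more than $k$ visits. The posterior odds that any given test action is bad are then at least $(\beta-1)(1-\Delta)^k\ge1/2$. So the regret is $\gtrsim\min\{H,H^2(\log\beta)/k\}$.

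Let $w=(\log A)/m$. If $w>A$, take $\beta=2$. Then $k\lesssim1$, and the regret is $\gtrsim H$.

Otherwise take $\beta=\max\{2,\min\{C/4,\sqrt w\}\}$, so that $\log\beta\gtrsim L$. We also have $k\lesssim m+\kappa(m)$. This is clear for $\beta=2$. For $\beta\le\sqrt w$, it follows from $\beta m\le(\log A)/\sqrt w\lesssim\kappa(m)$ and $\kappa(\beta m)\le2\kappa(m)$. Hence $k/\log\beta\lesssim m_+$, as required.

### C.3 The bound $\sqrt{H^3/(m\log A)}$ when $m\ge\frac12H\log A$

Take $\beta=2$, $f_0=1/(2H)$ and $\Delta=\xi f_0$, where $\xi=\frac1{30}\sqrt{H/(m\log A)}\le1$.

Suppose a test action has $N$ visits and $F$ failures. By Lemma 2, $N\le\bar n:=66m$ except with probability $A^{-2}$. Let $F_n$ count the failures in its first $n$ visits. Under either label and for every $\lambda>0$, the process $\exp(\lambda(nf_0-F_n)-n\lambda^2f_0/2)$ is a supermartingale. By the maximal inequality, except with probability $A^{-2}$,
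$$
nf_0-F_n\le2\sqrt{\bar nf_0\log A}\quad\text{for all }n\le\bar n .
$$
The log-likelihood ratio of bad to good equals
$$
(F-Nf_0)\log\frac{f_1(1-f_0)}{f_0(1-f_1)}-N\,\mathrm{KL}(f_0\|f_1).
$$
The logarithm lies in $[0,2\xi]$, and $\mathrm{KL}(f_0\|f_1)\le\Delta^2/(f_1(1-f_1))\le2f_0\xi^2$. So, with probability at least $1-2/A$, the log-likelihood ratio of every test action at $(h,s)$ is at least
$$
-4\xi\sqrt{\bar nf_0\log A}-2\bar nf_0\xi^2\ge-1 .
$$
Every action is then bad with posterior probability at least $1/(1+e)$. The regret is $\gtrsim H^2\Delta\asymp\sqrt{H^3/(m\log A)}$.

### C.4 The bound $\min\{H,H^2/m\}$ without propensities

Take $\beta=2$, $f_0=0$ and $\Delta=\min\{1/H,1/(256m)\}$. The bad test actions form a uniformly random set of size $\lceil A'/2\rceil$.

Now let $\mu$ play each bad test action with probability $\omega/(1-\Delta)$ instead of $\omega$. This is possible because $2A'\omega=16/C\le1$. Coverage still holds, and the probability of action $A$ does not depend on the labels.

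The probability of playing a given test action and not failing is $\omega$ under either label. So the posterior is uniform over the bad sets that contain the $Z$ test actions seen to fail. Every action is therefore bad with posterior probability at least $1/2-Z/A'$. Since
$$
\mathbb EZ\le A'\cdot32m\cdot\frac{\Delta}{1-\Delta}\le\frac{A'}4,
$$
the regret is $\gtrsim H^2\Delta\asymp\min\{H,H^2/m\}$.

### C.5 Combining the bounds

For $x\le H\log A$, we have $\Phi(x)\asymp\min\{H,H^2/x\}$. For larger $x$, we have $\Phi(x)\asymp\sqrt{H^3/(x\log A)}$. Part 1 thus follows from C.3 and C.4. Part 2 follows from C.2 and C.3, because $m_+>H\log A$ implies $m_+\ge m\ge\frac12H\log A$. ∎

## Appendix D. Proof of Theorem 4

Let $q_a$ be the mean reward of action $a$, and write $\mu(f)=\sum_a\mu(a)f(q_a)$, and likewise for $\pi$. Fix a small $\gamma>0$, which tends to zero after $A\to\infty$.

**Lower bound.** Let $\mu$ be uniform. Independently for each action, let $q_a=1$ with probability $1/C+\gamma$, and $q_a=1-\Delta$ otherwise. With probability tending to one, the uniform policy on actions with $q_a=1$ lies in $\Pi(C)$.

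Also with probability tending to one, no action is seen more than $k$ times, since $A(K/A)^{k+1}\to0$. Each action then has posterior odds of being suboptimal of at least
$$
\frac{1-1/C-\gamma}{1/C+\gamma}\,(1-\Delta)^k .
$$
Letting $\gamma\to0$ and maximizing over $\Delta$ gives the lower bound $\varepsilon_k$.

**Upper bound.** Give action $a$ a total of $\lfloor A\mu(a)/\gamma\rfloor$ clones. Assign each observation of $a$ to at most one clone, choosing each with probability $\gamma/(A\mu(a))$. Every clone then has mass $\gamma/A$, and the discarded mass is at most $\gamma$. Use $\mathrm{Poi}(K/2)$ observations, which are available with probability tending to one.

Call a clone a *winner* if it is seen exactly $k$ times, always with reward $1$. Output the action of a uniformly random winner, or any action if there is none.

Clones win independently, with probabilities $p_kq_a^k$, where $p_k=\mathbb P(\mathrm{Poi}(K\gamma/(2A))=k)$. Since $\alpha>1-1/k$, we have $Ap_k\to\infty$.

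Fix $\pi\in\Pi(C)$ with value $Q=\pi(q)$. We may assume $Q>\varepsilon_k$, and then $\mu(q^k)\ge\varepsilon_k^k/C$. Apply Chebyshev's inequality to the number of winners and to the sum of their means. Uniformly over such instances, the output has value
$$
\frac{\mu(q^{k+1})}{\mu(q^k)}+O_{C,k}(\gamma)+o_{\mathbb P}(1).
$$

It remains to show that this ratio is at least $v=Q-\varepsilon_k$. Equivalently, we need $\mu(\varphi)\ge0$ for $\varphi(q)=q^k(q-v)$.

The function $\varphi$ has its minimum at $q_0=kv/(k+1)$, and is convex and increasing on $[q_0,1]$. So $\varphi(\max\{q,q_0\})$ is a convex minorant of $\varphi$, and Jensen's inequality gives $\pi(\varphi)\ge\varphi(Q)=Q^k\varepsilon_k$.

Write $q_0=Q(1-\Delta)$ with $\Delta\in[0,1]$. As $C\mu-\pi$ is a nonnegative measure of mass $C-1$,
$$
C\mu(\varphi)\ge Q^k\varepsilon_k+(C-1)\varphi(q_0)\ge Q^k\Big[\varepsilon_k+(C-1)(1-\Delta)^k(\varepsilon_k-\Delta)\Big]\ge0,
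$$
by the definition of $\varepsilon_k$. ∎
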